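# The Effective Period: Optimal Regret for Periodic Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization of a seasonal reward drawn from a Gaussian process with a periodic kernel in time. For a Matérn action kernel of smoothness $\nu$, we show that the optimal Bayesian regret with horizon $T$ and period $\tau\le T$ is $\sqrt{T\min\{\tau,T^{\lambda(\nu)}\}}$, up to logarithmic factors. The exponent $\lambda(\nu)$ is explicit, does not depend on the action dimension $d$, and has its maximum $1/5$ at $\nu=2$. The upper bound holds for all $d,\nu,\tau$. The lower bound omits only the case $d=1$, $\nu>2$, $\tau>T^{\lambda(\nu)}$. For the squared exponential kernel, we lower the best period-free bound from $\sqrt{T\log^{d+3}T}$ to $\sqrt{T\log^3T}$, and show that $O(\sqrt T)$ cannot hold uniformly in the period.

## 1 Introduction

Many sequential decisions are made against a seasonal pattern, as when vehicles are positioned according to the time of day. Cai et al. (2021) model such a reward as a Gaussian process (GP) whose kernel is the product of an action kernel and a periodic kernel. They prove that their algorithm, Periodic-GP-UCB, has regret $O(\sqrt{\tau T\gamma_{T/\tau}\log T})$, where $\gamma_n$ is the maximum information gain of the action kernel.

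Consider their traffic example. Hourly decisions give $\tau=24$, and decisions every minute give $\tau=1440$. The daily pattern is the same, so the cost of $\tau$ should eventually saturate. Bardou and Thiran (2025) confirm this, but their bound pays for learning the reward on the whole action space. For Matérn kernels it is $\tilde O(T^{(\nu+d)/(2\nu+d)})$, which is almost linear when $d$ is large.

This paper finds where the saturation occurs. A learner needs high accuracy only near the actions that are optimal at some time of day, and we show that this set is at most one-dimensional.

There are three contributions. First, we prove Matérn regret bounds whose polynomial order does not depend on $d$ and never exceeds $T^{3/5}$. Second, we prove matching lower bounds. They show that Periodic-GP-UCB is optimal up to logarithms for $\nu\le2$, and that a rule based on pairs of actions attains the rate for larger $\nu$. Third, for the squared exponential kernel, we give upper and lower bounds whose logarithmic exponents do not depend on $d$.

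## 2 Framework

### 2.1 Problem Statement

Let $\mathcal A\subseteq[0,1]^d$ be compact and nonempty, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The period $\tau$ is a known positive integer, and round $t$ has phase $\theta_t=2\pi t/\tau\in\mathbb T$. A policy chooses $a_t\in\mathcal A$ from the history, possibly at random, and observes
$$y_t=f(a_t,\theta_t)+\xi_t .$$
The noise variables are independent $N(0,\sigma^2)$, with $\sigma>0$. Define
$$\Delta(a,\theta)=\max_{b\in\mathcal A}f(b,\theta)-f(a,\theta),\qquad r_t=\Delta(a_t,\theta_t),\qquad R_T=\sum_{t\le T}r_t .$$
Probabilities and expectations include the draw of $f$.

### 2.2 Periodic Stationary Model

As in Cai et al. (2021), $f$ is a centered GP with the known kernel
$$k_{\mathcal A}(a-a')\,\kappa(\theta-\theta'),\qquad \kappa(\theta)=\exp\{-2l^{-2}\sin^2(\theta/2)\}.$$
The action kernel has unit variance and length scale $l_{\mathcal A}$. It is either squared exponential (SE) or Matérn with smoothness $\nu>0$. We regard $f$ as defined on $\mathbb R^d\times\mathbb T$, so its law does not involve $\tau$.

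### 2.3 Related Works

The analysis of Cai et al. (2021) follows Srinivas et al. (2010). The strongest period-free results we know are those of Bardou and Thiran (2025), who truncate the Fourier series of $\kappa$, as we also do. They obtain $O(\sqrt{T\log^{d+3}T})$ for SE. The sharper information gain of Iwazaki (2026) changes only powers of $\log\log T$. With the Matérn information gain (Vakili et al., 2021; Iwazaki, 2025), their theorem gives $\tilde O(T^{(\nu+d)/(2\nu+d)})$. Their lower bound does not apply to periodic kernels. Chen et al. (2020) prove minimax bounds for finitely many seasonal arms.

In the static problem, Scarlett (2018) proved nearly matching $\sqrt T$ bounds in one dimension, and Wang et al. (2022) treated Brownian motion. Iwazaki (2025) and Takeno and Iwazaki (2026) localize the information gain near the maximizer. They obtain high-probability bounds of $O(\sqrt T\log T)$ for SE and $\tilde O(\sqrt T)$ for $\nu>2$. Applying these phase by phase costs a factor of at least $\sqrt\tau$. We borrow localization from these papers and from Janz et al. (2020).

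Three further ideas come from earlier work:

- Selecting the most uncertain pair of plausible maximizers is a dueling-bandit rule (Saha, 2021). Playing a random member of a pair is a reduction used by Kirschner and Krause (2021).
- Our count of near-optimal cells adapts two devices from Gaussian persistence: summing over the location of the maximizer (Molchan, 1999), and changing a drift by a Cameron–Martin shift. For $1<\nu<2$, its exponent agrees with the dimension of regular points in Burgers turbulence (Sinai, 1992; Molchan, 2017).
- Perturbations that can be detected only by incurring regret underlie the lower bounds of Shamir (2013) and Scarlett (2018).

## 3 Method

### 3.1 Reward Learning Algorithm

Both rules below use the exact posterior. Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$ and feature map $\phi(a,\theta)=\phi_{\mathcal A}(a)\otimes\phi_\kappa(\theta)$. Put
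$$V_t=I+\sigma^{-2}\sum_{s\le t}\phi(a_s,\theta_s)\phi(a_s,\theta_s)^\top .$$
After $t$ rounds, the linear functional of $f$ represented by $z\in\mathcal H$ is conditionally Gaussian with variance $\langle z,V_t^{-1}z\rangle$.

Before round $t$, let $\mu_{t-1}(a)$ and $\sigma_{t-1}(a)$ be the posterior mean and standard deviation of $f(a,\theta_t)$. Let $\sigma_{t-1}(a,b)$ be the posterior standard deviation of $f(a,\theta_t)-f(b,\theta_t)$.

### 3.2 Action Selection Strategy

Set $\zeta=\min\{\nu,1\}/2$, with $\zeta=1/2$ for SE. Fix a $t^{-2/\zeta}$-net $\mathcal A_t\subseteq\mathcal A$ of size $O(t^{2d/\zeta})$, and let $\beta_t=4\log(2t|\mathcal A_t|)$.

**Periodic-GP-UCB** (Cai et al., 2021) plays a maximizer over $\mathcal A$ of $\mu_{t-1}(a)+\sqrt{\beta_t}\,\sigma_{t-1}(a)$.

The second rule ignores uncertainty that is common to all competing actions.

> **Algorithm 1: Periodic-GP-Pair.** For $t=1,2,\dots$:
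> 1. Let $\mathcal C_t$ be the set of $a\in\mathcal A_t$ with $\mu_{t-1}(b)-\mu_{t-1}(a)\le\sqrt{\beta_t}\,\sigma_{t-1}(a,b)$ for all $b\in\mathcal A_t$.
> 2. Choose $b_t,b_t'\in\mathcal C_t$ to maximize $\sigma_{t-1}(b_t,b_t')$.
> 3. Play $b_t$ or $b_t'$ by a fair coin, observe $y_t$, and update the posterior.

The set $\mathcal C_t$ is nonempty because it contains the maximizer of $\mu_{t-1}$ on $\mathcal A_t$. Neither rule needs to know $T$.

## 4 Regret Analysis

All proofs are in the supplement.

### 4.1 Preliminary Definitions

Write $L=\log(3T)$. The positive constants $c,C,T_0$ may change between occurrences. They depend on $d$, $\sigma$, the kernel parameters and the constant in the net size, but never on $T$ or $\tau$.

For the Matérn kernel, the *effective period* is $\min\{\tau,T^\lambda\}$, where
$$\lambda=\lambda(\nu)=\begin{cases}0,&0<\nu\le1,\\[2pt] \dfrac{\nu-1}{3\nu-1},&1\le\nu\le2,\\[8pt] \dfrac1{4\nu-3},&\nu\ge2.\end{cases}$$
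We also write $p=\min\{\nu,2\}$.

### 4.2 Regret Bounds for Matérn Kernels

**Theorem 1.** *Let the action kernel be Matérn with $\nu>0$. For all $T,\tau\ge1$, Periodic-GP-Pair satisfies*
$$\mathbb E R_T\le CL^C\sqrt{T\min\{\tau,T^\lambda\}} .$$
*Periodic-GP-UCB satisfies the same bound if $\nu\le2$. If $\nu>2$, it satisfies the bound with $1/(2\nu+1)$ in place of $\lambda$.*

**Remark 1.** The period-free exponent $(1+\lambda)/2$ is strictly below the previous $(\nu+d)/(2\nu+d)$, except at $(d,\nu)=(1,2)$, where they agree. Some examples follow, with logarithms omitted.

| $\nu$ | Previous, $d=2$ | Previous, $d=5$ | Theorem 1, every $d$ |
|---|---|---|---|
| $1/2$ | $T^{5/6}$ | $T^{11/12}$ | $T^{1/2}$ |
| $3/2$ | $T^{7/10}$ | $T^{13/16}$ | $T^{4/7}$ |
| $5/2$ | $T^{9/14}$ | $T^{3/4}$ | $T^{4/7}$ |

**Remark 2.** Apply Markov's inequality at dyadic horizons. With probability $1-\delta$, the bound then holds for $R_T$ at all $T$ simultaneously, with an extra factor $CL^2/\delta$. This dependence on $\delta$ is weaker than the logarithmic dependence in Cai et al. (2021).

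### 4.3 Characterizing the Effective Period

For dyadic $h\le1$, divide $[0,1]^d$ into cubes of side $h$. Let $N(h)$ count the cubes that contain an action $a$ with $\Delta(a,\theta_t)\le h^p$ for some $t$. The next lemma removes the dimension from the exponent.

**Lemma 1.** *For the Matérn kernel,*
$$\mathbb E N(h)\le C\log^C(e/h)\,\min\{\tau,h^{-(p-1)_+}\}.$$

The resulting rate cannot be improved by more than logarithmic factors.

**Theorem 2.** *Let $\mathcal A=[0,1]^d$, let the action kernel be Matérn, and let $T\ge T_0$ and $1\le\tau\le T$. If $d=1$ and $\nu>2$, assume also that $\tau\le T^\lambda$. Then every policy satisfies*
$$\mathbb E R_T\ge L^{-C}\sqrt{T\min\{\tau,T^\lambda\}} .$$

Taking $\tau=\lfloor T^\lambda\rfloor$ gives a statement with no excluded case.

**Corollary 1.** *For $\mathcal A=[0,1]^d$ and all $d\ge1$, $\nu>0$,*
$$\max_{\tau\le T}\ \inf_{\text{policies}}\mathbb E R_T=\tilde\Theta\big(T^{(1+\lambda)/2}\big).$$

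**Remark 3.** The difficulty is not monotone in $\nu$. A rough reward has sharp peaks, and its maximizer visits few of them during a period. A smooth reward has a continuously moving maximizer, but its path is easy to interpolate. The hardest case is $\nu=2$.

### 4.4 Regret Bounds for the Squared Exponential Kernel

**Theorem 3.** *Let $\mathcal A=[0,1]^d$ and let the action kernel be SE.*

1. *For each $\delta\in(0,1)$ there is $C_\delta$, independent of $\tau$, such that with probability at least $1-\delta$ Periodic-GP-UCB satisfies*
$$R_T\le C_\delta L\sqrt{T\min\{\tau,L\}}\qquad\text{for all }T\ge1.$$
2. *For $T\ge T_0$ and $1\le\tau\le T$, every policy satisfies, with probability at least $c$,*
$$R_T\ge c\sqrt{T\min\{\tau,L/\log L\}} .$$

**Remark 4.** At $\tau=1$, part 1 is the rate of Iwazaki (2025). Uniformly in $\tau$, it is $O(\sqrt{T\log^3T})$. Part 2 shows that a factor $\sqrt\tau$ is necessary up to $\tau\asymp\log T/\log\log T$.

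## 5 Discussion

Up to logarithms, seasonality multiplies the static rate $\sqrt T$ by the square root of the effective period.

Several questions remain open. First, for $d=1$ and $\nu>2$, we determine the worst case over periods, but not the rate at each $\tau>T^\lambda$. Second, we do not know whether Periodic-GP-UCB is optimal for $\nu>2$ and large $\tau$. Third, the Matérn logarithmic powers depend on $d$ and $\nu$, and the SE bounds differ by a factor of up to $L\sqrt{\log L}$.

---

# Supplement

We use the standard Cameron–Martin, Fernique, Dudley and support theorems for Gaussian measures (Bogachev, 1998). The symbols $\nabla$ and $\partial_i$ refer to the action variable, and $\mathbf e_i$ is a coordinate vector.

For the Matérn kernel, define
$$\alpha=\begin{cases}(\nu-1)_+/\nu,&\nu\le2,\\ 1/(2\nu-2),&\nu>2,\end{cases}\qquad \varepsilon_0=\min\{\sqrt{\tau/T},\,T^{-1/(2+\alpha)}\}.$$
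Then $\lambda=\alpha/(2+\alpha)$ and $T^{-1/2}\le\varepsilon_0\le1$. Checking the two cases in the minimum gives
$$T\varepsilon_0=\sqrt{T\min\{\tau,T^\lambda\}},\qquad T\varepsilon_0^2=\min\{\tau,\varepsilon_0^{-\alpha}\}.\tag{1}$$

## A Proof of Theorem 1

### A.1 Results on the Kernel

The Fourier coefficients of $\kappa$ are $\kappa_j=e^{-1/l^2}I_{|j|}(l^{-2})$, where $I_j$ is the modified Bessel function. Its series, recurrence and monotonicity in $j$ give
$$0<\kappa_j\le C^j/j!,\qquad 1\le\kappa_j/\kappa_{j+1}\le C(j+1)\qquad(j\ge0).\tag{2}$$

The Matérn spectral density is comparable to $(1+|\xi|)^{-2\nu-d}$, so its Hilbert space is the Sobolev space $H^{\nu+d/2}$. Let $\psi\in C_c^\infty(\mathbb R^d)$, and let $P$ be a trigonometric polynomial of degree at most two. Scaling gives
$$\|\psi((a-x)/r)P(\theta)\|\le Cr^{-\nu}\|\psi\|_{H^{\nu+d/2}}\|P\|_\infty\qquad(0<r\le C).\tag{3}$$

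Let $q=\lceil\nu\rceil-1$ and $\omega(r)=r^{\nu-q}\log(e+1/r)$. Consider the derivatives $\partial_\theta^m\partial_a^{\mathbf j}f$ on $[0,1]^d\times\mathbb T$, for $m\le q+1$ and $|\mathbf j|\le q$. Let $M\ge1$ be the least number such that all of them are bounded by $M$ and have modulus of continuity $M\omega$ in $a$.

**Lemma 2.** *We have $\Pr(M>u)\le Ce^{-cu^2}$. Let $E_x$ be the remainder of the degree-$q$ Taylor expansion of $\phi_{\mathcal A}$ at $x$. For $|a-x|\le r\le C$,*
$$\|E_x(a)\|\le Cr^\nu\log(e+1/r),\qquad \|\nabla E_x(a)\|\le Cr^{\nu-1}\log(e+1/r),\tag{4}$$
*where the second bound requires $\nu>1$.*

*Proof.* For $|\mathbf j|\le q$ and $r=|a-b|\le C$,
$$\|\partial^{\mathbf j}\phi_{\mathcal A}(a)-\partial^{\mathbf j}\phi_{\mathcal A}(b)\|^2\le C\int\frac{\min\{1,r^2|\xi|^2\}}{(1+|\xi|)^{2\nu-2q+d}}\,d\xi\le Cr^{2(\nu-q)}\log(e+1/r).\tag{5}$$
Taylor's formula gives (4). By (5) and Dudley's theorem, the derivatives of order at most $q$ of a Matérn field have finite $\omega$-seminorms. These are integrable by Fernique's theorem.

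The Fourier coefficients of $f$ in $\theta$ are independent Matérn fields scaled by constants of order $\sqrt{\kappa_j}$. Since $\sum_j(1+|j|)^{q+1}\sqrt{\kappa_j}<\infty$, $M$ is finite almost surely. Fernique's theorem gives the tail bound. ∎

In particular, for $a,b\in[0,1]^d$ with $|a-b|\le r\le C$, and $m\in\{0,1\}$,
$$|\partial_\theta^mf(a,\theta)-\partial_\theta^mf(b,\theta)|\le CMr^{\min\{p,1\}}\log(e+1/r),\tag{6}$$
$$|\nabla f(a,\theta)-\nabla f(b,\theta)|\le CMr^{p-1}\log(e+1/r)\qquad(\nu>1).\tag{7}$$
For SE, take $M=1+\|f\|_{C^1([0,1]^d\times\mathbb T)}$. For either kernel, rounding an action to $\mathcal A_t$ changes its reward by at most $C_1Mt^{-2}$, for a fixed constant $C_1$.

### A.2 Results on the Information Gain

The next lemma is a form of the standard elliptical potential argument.

**Lemma 3.** *Let $z_1,\dots,z_n$ have norm at most 2 and lie within $\eta/2$ of a subspace of dimension $D$. Suppose that $\langle z_i,(I+\sum_{j<i}z_jz_j^\top)^{-1}z_i\rangle\ge\eta^2$ for every $i$. Then $n\le7D\eta^{-2}\log(1+4n)$.*

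*Proof.* Split the Gram matrix as $G_1+G_2$, using the subspace and its orthogonal complement. Then
$$n\log(1+\eta^2)\le\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2\le D\log(1+4n)+n\eta^2/4 .$$
Necessarily $\eta\le2$, so $\log(1+\eta^2)\ge0.4\eta^2$. ∎

For the UCB rule, set $b_t=b_t'=a_t$ and $z_t=\phi(a_t,\theta_t)$. For the pair rule, set $z_t=\phi(b_t,\theta_t)-\phi(b_t',\theta_t)$. In both cases let
$$w_t=2\sqrt{\beta_t\langle z_t,V_{t-1}^{-1}z_t\rangle},\qquad W_t=I+\sum_{s\le t}z_sz_s^\top .$$

**Lemma 4.** *For the UCB rule, $W_t\preceq CV_t$. For the pair rule, with probability at least $1-T^{-2}$, $W_t\preceq CLV_t$ for all $t\le T$.*

*Proof.* The first claim is immediate. For the second, all features used up to time $T$ lie in a deterministic space of dimension $n_0\le CT^C$.

Let $X_s=\phi(a_s,\theta_s)\phi(a_s,\theta_s)^\top$, and let $Y_s$ be its conditional mean before the coin toss. Then $Y_s\succeq z_sz_s^\top/4$. Since $0\preceq X_s\preceq I$, we have $e^{-X_s}\preceq I-X_s/2$. Hence $\log\mathbb E[e^{-X_s}\mid\text{past}]\preceq-Y_s/2$.

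For a fixed symmetric matrix $B$ and a random symmetric matrix $X$, Lieb's inequality states that $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Thus $\operatorname{tr}\exp\sum_{s\le t}(Y_s/2-X_s)$ is a nonnegative supermartingale starting at $n_0$. By the maximal inequality, with probability at least $1-T^{-2}$,
$$\tfrac18\sum_{s\le t}z_sz_s^\top\preceq\sum_{s\le t}X_s+\log(n_0T^2)I\qquad\text{for all }t\le T.\qquad∎$$

### A.3 Both Rules for $\nu\le2$, and the UCB Rule for $\nu>2$

In this subsection only, if $\nu>2$ we take $\alpha=1/\nu$. Then (1) holds with $\lambda=1/(2\nu+1)$.

**Step 1 (regular rounds).** A Gaussian variable deviates from its mean by more than $\sqrt{\beta_t}$ standard deviations with probability at most $e^{-\beta_t/2}$. For the UCB rule, apply this conditionally to the rewards on $\mathcal A_t\cup\{a_t\}$. For the pair rule, apply it to all differences on $\mathcal A_t$. All these bounds hold at round $t$ except with probability $t^{-2}$.

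Suppose they hold, and let $a^\circ$ be the best action in $\mathcal A_t$. For the UCB rule, optimism gives $f(a^\circ,\theta_t)-f(a_t,\theta_t)\le w_t$. For the pair rule, $a^\circ\in\mathcal C_t$, and each $b\in\mathcal C_t$ satisfies
$$f(a^\circ,\theta_t)-f(b,\theta_t)\le2\sqrt{\beta_t}\,\sigma_{t-1}(a^\circ,b)\le w_t .$$

Call a round *regular* if its confidence bounds hold and $w_t\ge C_1Mt^{-2}$. On a regular round,
$$\Delta(b_t,\theta_t)\le2w_t,\qquad\Delta(b_t',\theta_t)\le2w_t.\tag{8}$$
By Hölder's inequality, the expected regret of all other rounds, over an infinite horizon, is at most
$$\sum_{t\ge1}\Big(2C_1t^{-2}\,\mathbb EM+2(\mathbb EM^4)^{1/4}t^{-3/2}\Big)\le C.$$
Failure of the event in Lemma 4 also costs at most $C$, by Cauchy–Schwarz. We work on that event from now on.

Regular rounds with $w_t\le\varepsilon_0$ cost at most $2T\varepsilon_0$. Divide the others into classes $\varepsilon<w_t\le2\varepsilon$, where $\varepsilon=2^i\varepsilon_0$ and $i\ge0$. In such a class,
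$$\langle z_t,W_{t-1}^{-1}z_t\rangle\ge\eta^2,\qquad\eta=c\varepsilon/L.$$
Removing the rounds outside the class from $W_{t-1}$ preserves this inequality.

**Step 2 (a small subspace).** Fix a class, and let $h$ be the least dyadic number with $h\ge\min\{1,(4\varepsilon)^{1/\nu}\}$. Either $h=1$ or $h^p\ge4\varepsilon$. So by (8), all $b_t,b_t'$ in the class lie in the cubes counted by $N(h)$.

Divide each such cube into $K^d$ equal subcubes. Let $\mathcal E$ be the span of the vectors $\partial^{\mathbf j}\phi_{\mathcal A}(x)$, over $|\mathbf j|\le q$ and subcube centers $x$. By (4), the distance from the action factor of $z_t$ to $\mathcal E$ is at most
$$C(h/K)^\nu\log(e+K/h)\le C\varepsilon K^{-\nu}(L+\log K).$$
This is at most $\eta/4$ for a suitable $K=\lceil CL^C\rceil$.

By (2), $\phi_\kappa(\theta)$ is within $\eta/8$ of the trigonometric polynomials of degree at most $CL$. Taking the tensor product, every $z_t$ in the class is within $\eta/2$ of one subspace of dimension at most $CL^CN(h)$.

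**Step 3 (cumulative regret).** By Lemma 3, the class has at most $CL^CN(h)/\varepsilon^2$ rounds, each with regret at most $4\varepsilon$. Since $h\ge\varepsilon_0^{1/\nu}$, Lemma 1 and (1) give
$$\mathbb EN(h)\le CL^C\min\{\tau,\varepsilon_0^{-\alpha}\}=CL^CT\varepsilon_0^2.\tag{9}$$
The class therefore costs at most $CL^CT\varepsilon_0^2/\varepsilon$ in expectation. Summing over classes gives $\mathbb ER_T\le CL^CT\varepsilon_0$. ∎

### A.4 The Pair Rule for $\nu>2$

Now $\alpha=1/(2\nu-2)$, and Step 1 above still applies. Put $u=\sqrt{\varepsilon_0}$ and $h_0=\varepsilon_0^\alpha$, so that $h_0^{\nu-1}=u$. Call a regular round *flat* if $w_t\le u|b_t-b_t'|_\infty/8$.

**Step 1 (flat rounds).** Define
$$\Phi_t(x)=\max_{a\in\mathcal A}\{f(a,\theta_t)+x\cdot a\},\qquad \Psi_t=\sum_{i=1}^d\{\Phi_t(u\mathbf e_i)+\Phi_t(-u\mathbf e_i)-2\Phi_t(0)\}.$$
Each summand is nonnegative by convexity. On a flat round, take the coordinate in which $b_t$ and $b_t'$ differ most, and substitute these points into the two tilted maxima. By (8),
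$$\Psi_t\ge u|b_t-b_t'|_\infty-4w_t\ge4w_t\ge r_t .$$

The function $a\mapsto a_i$ on the cube extends to an element of $\mathcal H$ with squared norm $v\le C$. Let $Z\sim N(0,v)$ be the associated Gaussian variable. By Cameron–Martin and Cauchy–Schwarz, the $i$th summand has mean
$$2\,\mathbb E\big[\Phi_t(0)\{e^{-u^2v/2}\cosh(uZ)-1\}\big]\le2(\mathbb EM^2)^{1/2}\sqrt{\cosh(u^2v)-1}\le Cu^2 .$$
So flat rounds cost at most $CT\varepsilon_0$ in expectation.

**Step 2 (the remaining rounds).** A non-flat round in class $\varepsilon$ has $\varrho:=|b_t-b_t'|_\infty\le16\varepsilon/u$. Let $h$ be the least dyadic number with
$$h\ge\min\{1,\max\{h_0,(4\varepsilon)^{1/\nu}\}\},$$
and construct $\mathcal E$ as before. If $h_0\le(4\varepsilon)^{1/\nu}$, the earlier approximation applies.

Otherwise $h\le2h_0$. When $\varrho\le h/K$, expand both features at the center of the subcube containing $b_t$, and integrate the second bound in (4) from $b_t$ to $b_t'$. When $\varrho>h/K$, expand each feature in its own subcube and use the first bound. In both cases, the distance from $\phi_{\mathcal A}(b_t)-\phi_{\mathcal A}(b_t')$ to $\mathcal E$ is at most
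$$C\varrho\,(h/K)^{\nu-1}\log(e+K/h)\le C\varepsilon K^{1-\nu}(L+\log K).$$
Again this is at most $\eta/4$ for a suitable $K=\lceil CL^C\rceil$.

Since $h\ge h_0$, Lemma 1 gives (9) with the present $\alpha$. Step 3 of Section A.3 completes the proof. ∎

## B Proofs on the Effective Period

### B.1 Proof of Lemma 1

Put $\Lambda=\log(e/h)$, and fix a cube $Q$ with center $x$.

**Step 1 (a shift of small norm).** Let $\chi_0\in C_c^\infty$ equal 1 on $[-1,1]^d$. Define a function that is constant in $\theta$:
$$\varphi(a)=\Lambda^{-2}\chi_0(a-x)(h^2+|a-x|^2)^{p/2}.$$
We claim that $\|\varphi\|\le C/\Lambda$. If $\nu>2$, then $\Lambda^2\varphi$ is a cutoff quadratic and has bounded norm. If $\nu\le2$, a dyadic partition of unity splits $\Lambda^2\varphi$ into $O(\Lambda)$ terms $r^\nu\psi_r((a-x)/r)$, with $h\le r\le C$. The $\psi_r$ have uniformly bounded supports and derivatives, so each term has bounded norm by (3).

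Under the law of $f-\varphi$, the log likelihood ratio against the law of $f$ is $N(\|\varphi\|^2/2,\|\varphi\|^2)$. It exceeds a large constant with probability at most $e^{-d\Lambda^2}\le h^d$. Hence, for every measurable set $B$,
$$\Pr(f-\varphi\in B)\le C\Pr(f\in B)+h^d.\tag{10}$$

**Step 2 (the shift fixes the maximizer over an arc).** Except with probability $h^d$, we have $M\le C\sqrt\Lambda$. On this event, suppose that $a_0\in Q\cap\mathcal A$ and $\Delta(a_0,\vartheta)\le h^p$ at some phase $\vartheta$.

Let $\ell=c\Lambda^{-4}h^{(p-1)_+}$. Take $|\theta-\vartheta|\le\ell$ and $a\in\mathcal A$ with $r=|a-x|\ge h$. Integrating (6) in the phase gives
$$f(a,\theta)-f(a_0,\theta)\le h^p+C\ell\Lambda^{3/2}r^{\min\{p,1\}}\le h^p+\tfrac12\Lambda^{-2}r^p .$$
Also $\varphi(a)-\varphi(a_0)\ge\Lambda^{-2}r^p-Ch^p$. Therefore all maximizers of $(f-\varphi)(\cdot,\theta)$ lie within $Kh$ of $x$, where $K=C\Lambda^{2/p}$.

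**Step 3 (counting).** For a given reward function, say that $Q$ *wins at* $\theta$ if all maximizers at that phase lie within $Kh$ of its center. At most $CK^d$ cubes win at any phase. Consequently, at most $CK^d/\ell$ cubes win on a set of phases of measure at least $\ell$. Likewise, at most $CK^d\tau$ cubes win at one of the phases $\theta_t$.

Let $B_Q$ be the set of reward functions for which $Q$ does both. If $Q$ is counted by $N(h)$ and $M\le C\sqrt\Lambda$, Step 2 shows that $f-\varphi\in B_Q$. Summing (10) over the $h^{-d}$ cubes gives
$$\mathbb EN(h)\le C\sum_Q\Pr(f\in B_Q)+2\le CK^d\min\{\tau,1/\ell\}+2.\qquad∎$$

### B.2 Tools for the Lower Bounds

From now on $\mathcal A=[0,1]^d$. In the lower bounds, $T$ is large and $\tau\le T$.

**A reference reward.** Let $\bar a(\theta)$ have first coordinate $\frac12+\frac14\sin\theta$, second coordinate $\frac12+\frac14\cos\theta$ if $d\ge2$, and all other coordinates $\frac12$. The function $F(a,\theta)=-|a-\bar a(\theta)|^2$ on $\mathcal A\times\mathbb T$ extends to an element of $\mathcal H$ in the Matérn case. For SE, it is a $C^3$ limit of such restrictions, because the action space of $\mathcal H$ contains every polynomial times $e^{-|a|^2/2l_{\mathcal A}^2}$.

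Fix a small $\delta_0=\delta_0(d)$. Let $G$ be the event that $M\le M_0$ and
$$|\partial_\theta^m\partial_a^{\mathbf j}(f-F)|\le\delta_0\ \text{ on }\mathcal A\times\mathbb T\qquad(m\le1,\ |\mathbf j|\le\min\{q,2\}).$$
For SE, use $|\mathbf j|\le2$. By the support theorem, $\pi_0:=\Pr(G)>0$ for a large constant $M_0$. This probability does not depend on $T$ or $\tau$. The following hold on $G$.

- **(G1)** $\Delta(a,\theta)\ge1/100$ outside $\mathcal A^\circ=[1/8,7/8]^d$.
- **(G2)** If $\nu>1$, then $\partial_\theta\partial_1f\ge1/4$ for $\theta\in J:=[-1,1]$.
- **(G3)** If $\nu>2$ or the kernel is SE, then $f(\cdot,\theta)$ is uniformly strongly concave with an interior maximizer $a^*(\theta)$. Moreover, $\|a^*-\bar a\|_{C^1}\le C\delta_0$ and $\Delta(a,\theta)\asymp|a-a^*(\theta)|^2\asymp|\nabla f(a,\theta)|^2$.

**Phase counts.** Each scheduled phase occurs between $T/(2\tau)$ and $2T/\tau$ times. So at least $T/13$ rounds have $\theta_t\in J$. An arc of length $\ell$ contains the phases of at most $2T(\ell+1/\tau)$ rounds.

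**Gradient uncertainty.** Suppose $\nu>1$ or the kernel is SE. Let $v_t$ be the largest eigenvalue of the covariance of $\nabla f(a_t,\theta_t)$, given the past and $a_t$. Cauchy–Schwarz gives $\langle z,V^{-1}z\rangle\ge\langle z,\varphi\rangle^2/\langle\varphi,V\varphi\rangle$. Hence
$$v_t\ge\frac{|\nabla\varphi(a_t,\theta_t)|^2}{\|\varphi\|^2+\sigma^{-2}\sum_{s\le T}\varphi(a_s,\theta_s)^2}\qquad\text{for all nonzero }\varphi\in\mathcal H.\tag{11}$$
This inequality is deterministic, so $\varphi$ may depend on $f$ and on the entire run.

Call round $t$ *lucky* if $|\nabla f(a_t,\theta_t)|\le(\pi_0/200)\sqrt{v_t}$. The bound on the Gaussian density shows that this has probability at most $\pi_0/200$. Let $G'$ be the event that $G$ holds and at most $T/50$ rounds are lucky. By Markov's inequality, $\Pr(G')\ge3\pi_0/4$.

Finally, fix a smooth $\chi$ with $0\le\chi\le1$, supported in the unit ball and equal to 1 near the origin.

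### B.3 Proof of Theorem 2 for $\nu>1$

Work on $G'$, and set
$$\varepsilon=\varepsilon_0/L^2,\qquad g=\varepsilon^{1-1/p},\qquad h=g^{1/(\nu-1)},\qquad\varepsilon_1=\varepsilon L^{-3p/(p-1)} .$$
Then $g\le h^{p-1}=\varepsilon^\alpha$. We prove that $R_T\ge T\varepsilon_1/30$, which suffices by (1). We may assume $R_T\le T\varepsilon$.

Call round $t$ *accurate* if $\theta_t\in J$ and $r_t\le\varepsilon_1$. Its action lies in $\mathcal A^\circ$ by (G1). A step of length $\varepsilon_1^{1/p}$ along the gradient gains at most $\varepsilon_1$. By (7),
$$|\nabla f(a_t,\theta_t)|\le CL\varepsilon_1^{1-1/p}\le g/L.\tag{12}$$

**Step 1 (few accurate rounds lie in well-sampled cubes).** Give round $s$ the weight
$$m_s=h^2\quad(\nu\le2),\qquad m_s=r_s+L^2\varepsilon\quad(\nu>2).$$
Tile $\mathbb R^d$ by cubes of side $h$. Call a cube $Q$ *heavy* if $\sum_{s\le T:\,a_s\in3Q}m_s>g^{-2}$, where $3Q$ is its concentric triple. The number of heavy cubes is at most $Cg^2\sum_sm_s\le CL^2T\varepsilon^2$.

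Suppose accurate rounds $s,t$ have actions in the same cube. By (7) and (12),
$$|\partial_1f(a_t,\theta_s)-\partial_1f(a_t,\theta_t)|\le2g+CLh^{p-1}\le CL\varepsilon^\alpha .$$
By (G2), their phases differ by at most $CL\varepsilon^\alpha$. So, using (1), the number of accurate rounds in heavy cubes is at most
$$CL^2T\varepsilon^2\cdot T(L\varepsilon^\alpha+1/\tau)\le CT/L .$$

**Step 2 (a test function).** Fix an accurate round $t$. We construct $P(a,\theta)$ as a polynomial in $a-a_t$ times a trigonometric polynomial of degree at most one. Its degree and coefficients will be bounded, and it will satisfy
$$\sup_\theta|P(a_t,\theta)|\le Ch,\qquad|\nabla P(a_t,\theta_t)|\ge c,\qquad P(a_s,\theta_s)^2\le Cm_s\ \text{ if }|a_s-a_t|\le h.\tag{13}$$

*Case $\nu\le2$.* Take $P=\mathbf e_1\cdot(a-a_t)$.

*Case $\nu>2$, $d\ge2$.* Here $q\ge2$ and $g=\sqrt\varepsilon\le h$. Write $C^{q-1,\omega}$ for the functions whose derivatives up to order $q-1$ are bounded and have modulus $O(\omega)$. On $G$, $\nabla f$ has bounded norm in this class, jointly in $(a,\theta)$.

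Composition, inversion and the implicit function theorem preserve such bounds when the relevant Jacobians are uniformly invertible. Indeed, the resulting derivatives are polynomials in the original derivatives and inverse Jacobians, evaluated along Lipschitz maps. Thus $a^*$ is bounded in $C^{q-1,\omega}$.

Use polar coordinates $(\rho,\vartheta)$ about $(\frac12,\frac12)$ in the first two action coordinates. By (G3), the projection of $a^*$ is $C^1$-close to a circle. It is therefore a graph $\rho=\rho^*(\vartheta)$, with $\rho^*$ bounded in $C^{q-1,\omega}$. On $\{\rho\ge1/8\}$ define
$$U(a)=\rho(a)-\rho^*(\vartheta(a)).$$
This function vanishes at every $a^*(\theta)$, and $|\nabla U|\ge1$. For $|a-a_t|\le h$ and every $\theta$,
$$|U(a)|\le C|a-a^*(\theta)|\le C\sqrt{\Delta(a,\theta)} .$$
Let $P$ be the Taylor polynomial of $U$ at $a_t$ of degree $q-1$. On the same ball, $|P-U|\le Ch^{q-1}\omega(h)\le CL\sqrt\varepsilon$. Also $|P(a_t)|\le C\sqrt{r_t}\le Ch$. This proves (13).

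*Case $\nu>2$, $d=1$, $\tau\le T^\lambda$.* Here $h\tau\le L^{-2\alpha}$. Any phase with $|a^*(\theta)-a_t|\le2h$ has $|\sin\theta|\le0.9$. It therefore lies in one of two arcs, centered at $0$ and $\pi$, on which $|(a^*)'|\ge1/10$. Since $h\tau\to0$, each arc contains at most one such scheduled phase.

In the first arc this phase is $\theta_t$. Let $\theta'$ be the one in the second arc, or $\pi$ if there is none. Its distance from $\theta_t$ is at least 1. Take
$$P(a,\theta)=(a-a^*(\theta_t))\{1-\cos(\theta-\theta')\}.$$
The first two conditions in (13) hold. For the third, let $|a_s-a_t|\le h$. If $\theta_s=\theta_t$, use (G3). If $\theta_s=\theta'$, then $P=0$. At any other phase, $|a_s-a^*(\theta_s)|\ge h$, so $|P|\le Ch\le C\sqrt{r_s}$.

**Step 3 (cumulative regret).** Let $\varphi=\chi((a-a_t)/h)P(a,\theta)$. By (13), $P(a_t+hx,\theta)/h$ has bounded coefficients as a polynomial in $x$. So (3) gives $\|\varphi\|\le Ch^{1-\nu}=C/g$.

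If the cube of $a_t$ is not heavy, then $\sum_s\varphi(a_s,\theta_s)^2\le C/g^2$. Now (11) gives $v_t\ge cg^2$, and (12) shows that round $t$ is lucky.

Hence at most $T/50+CT/L$ rounds are accurate. At least $T/13$ rounds have $\theta_t\in J$, so at least $T/30$ rounds have regret above $\varepsilon_1$. ∎

### B.4 Proof of Theorem 2 for $\nu\le1$

Define $h$ by $h^\nu=T^{-1/2}L^{-2}$, and fix $t\le T$. For $a\in\mathcal A_T$, let
$$D(a)=f(a+h\mathbf e_1,\theta_t)+f(a-h\mathbf e_1,\theta_t)-2f(a,\theta_t).$$

**Step 1 (posterior variance).** Apply the Cauchy–Schwarz inequality preceding (11) with $\varphi=\chi((\cdot-a)/h)$. The posterior variance of $D(a)$ is at least $4/(Ch^{-2\nu}+\sigma^{-2}T)\ge ch^{2\nu}$.

**Step 2 (posterior mean).** By the spectral representation and (5), the prior covariance of $D(a)$ with any value of $f$ has absolute value at most $2\{1-k_{\mathcal A}(h\mathbf e_1)\}\le CLh^{2\nu}$. So any $T$ observations reduce its variance by at most $CTL^2h^{4\nu}=Ch^{2\nu}/L^2$.

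The posterior mean of $D(a)$ is a martingale with conditionally Gaussian increments, whose variances sum to this reduction. Its absolute value before round $t$ therefore exceeds $h^\nu$ with probability at most $2e^{-cL^2}$. By a union bound, with probability $1-o(1)$ it is at most $h^\nu$ for all $a\in\mathcal A_T$.

**Step 3 (regret).** If $\Pr(a_t\in\mathcal A^\circ)<\pi_0/2$, then (G1) gives $\mathbb Er_t\ge\pi_0/200$.

Otherwise, let $\hat a_t$ be a nearest point of $\mathcal A_T$ to $a_t$. By Steps 1 and 2, with probability at least $c$ we have both $a_t\in\mathcal A^\circ$ and $D(\hat a_t)\ge h^\nu$. On this event, $2\Delta(\hat a_t,\theta_t)\ge D(\hat a_t)$. Hence $\mathbb Er_t\ge ch^\nu-CT^{-2}$.

Summing over $t$ gives $\mathbb ER_T\ge c\sqrt T/L^2$. ∎

## C Proof of Theorem 3

The Hilbert space of the SE kernel has the orthonormal basis
$$\psi_{\mathbf n}(a)=e^{-|a|^2/2l_{\mathcal A}^2}(a/l_{\mathcal A})^{\mathbf n}/\sqrt{\mathbf n!}\,.$$
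Its products with the real Fourier basis for $\kappa$ form an orthonormal basis of $\mathcal H$. In this basis, $f$ has independent standard normal coefficients. By (2), on any compact complex domain the basis element with indices $(\mathbf n,j)$ is bounded by $C^{1+|\mathbf n|+|j|}/\sqrt{\mathbf n!\,|j|!}$. Thus $\phi$ is analytic, and so is $f$ almost surely.

### C.1 Upper Bound

Below, $c_f$ and $C_f$ are almost surely positive and finite. They depend on $f$, but not on $T$ or $\tau$.

**Step 1 (nondegeneracy at every phase).** We use Bulinskaya's lemma: a $C^1$ random field from an open subset of $\mathbb R^n$ to $\mathbb R^m$, with $m>n$ and locally uniformly bounded one-point densities, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11).

For a maximizer $x$ at a phase $\vartheta$, let
$$I=\{i:0<x_i<1\},\qquad Z=\{i:\partial_if(x,\vartheta)=0\}\supseteq I.$$
We claim that, almost surely, $\nabla^2_{SS}f(x,\vartheta)$ is invertible for every such $(x,\vartheta)$ and every nonempty $S$ with $I\subseteq S\subseteq Z$.

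Otherwise, $\nabla_Sf=0$ and $\nabla^2_{SS}f\,v=0$ for some unit vector $v\in\mathbb R^S$. On the face containing $x$, these are $2|S|$ equations in the $|I|+|S|$ parameters $(x,\vartheta,v)$. If $S\ne I$, there are more equations than parameters. If $S=I$, maximality supplies the extra equation $\nabla^3f[v,v,v]=0$.

The spectral density is positive, so distinct partial derivatives at a point are jointly nondegenerate. The Gaussian vectors in these equations are therefore nondegenerate. Applying the lemma in charts on the finitely many faces proves the claim.

**Step 2 (near-optimal actions lie near analytic arcs).** For $I\subseteq S\subseteq Z$, define
$$\Gamma_S(a,\theta)=\big(\nabla_Sf(a,\theta),\,(a-x)_{S^c}\big).$$
It vanishes at $(x,\vartheta)$, and its Jacobian in $a$ is invertible there. The implicit function theorem gives an analytic arc $x_S(\theta)$ with $|a-x_S(\theta)|\le C_f|\Gamma_S(a,\theta)|$ near $(x,\vartheta)$.

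Suppose $\Delta(a,\theta)\le\varepsilon$, and take $S=\{i:\sqrt\varepsilon\le a_i\le1-\sqrt\varepsilon\}$. Moving a coordinate $i\in S$ by $\pm\sqrt\varepsilon$ shows that $|\partial_if(a,\theta)|\le C_f\sqrt\varepsilon$. If $(a,\theta)$ is close to $(x,\vartheta)$ and $\varepsilon$ is small, then $I\subseteq S\subseteq Z$, and $|a_i-x_i|\le\sqrt\varepsilon$ for $i\notin S$. Hence $|a-x_S(\theta)|\le C_f\sqrt\varepsilon$.

The set $\{\Delta=0\}$ is compact. So there are finitely many arcs $x_i(\theta)$, each analytic near a compact interval of phases, such that
$$\Delta(a,\theta)\le\varepsilon\le c_f\quad\Longrightarrow\quad|a-x_i(\theta)|\le C_f\sqrt\varepsilon\ \text{ for some }i.\tag{14}$$

**Step 3 (cumulative regret).** Let $\bar\tau=\min\{\tau,L\}$. Use Step 1 of Section A.3 with $\varepsilon_0=L\sqrt{\bar\tau/T}$. For the UCB rule, Lemma 4 allows $\eta=c\varepsilon/\sqrt L$.

Consider a class with $\varepsilon\le c_f/L$. By (8) and (14), expanding $\phi(a_t,\theta_t)$ to second order in the action at $x_i(\theta_t)$ leaves an error of at most $C_f\varepsilon^{3/2}\le\eta/4$.

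The coefficients $\partial_a^{\mathbf j}\phi(x_i(\theta),\theta)$ are analytic in $\theta$. Truncating their power series on finitely many subintervals approximates them within $c_f\eta$ in a subspace of dimension $C_fL$. Alternatively, their values at the scheduled phases span a subspace of dimension $C_f\tau$. So Lemma 3 applies with $D=C_f\bar\tau$, and the class costs at most $C_f\bar\tau L^2/\varepsilon$.

For classes with $\varepsilon>c_f/L$, the Lipschitz continuity of $\phi$ allows $D\le C(1+\eta^{-d-1})$. These classes cost at most $C_fL^C$ in total.

Thus, for every $T$, the regular rounds cost at most
$$2T\varepsilon_0+C_f\bar\tau L^2/\varepsilon_0+C_fL^C\le C_fL\sqrt{T\bar\tau}.$$
All other rounds together have expected regret at most $C$. Apply Markov's inequality to them, and bound $C_f$ by its $(1-\delta/2)$-quantile. ∎

### C.2 Lower Bound

**Step 1 (a function that nearly vanishes at the maximizers).** Let $f_L$ be the part of the basis expansion of $f$ with $|\mathbf n|\le L$ and $|j|\le L$. The bounds on the basis give
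$$\mathbb E\|f-f_L\|_{C^2(\mathcal A\times\mathbb T)}\le Ce^{-cL\log L},\qquad\mathbb E\|f_L\|^2\le CL^{d+1}.$$
So with probability at least $\pi_0/2$, the event $G'$ holds, $\|f-f_L\|_{C^2}\le1/T$, and $\|f_L\|^2\le L^{d+2}$. Work on this event.

Put $U=\partial_1f_L$. The identity
$$l_{\mathcal A}\,\partial_1\psi_{\mathbf n}=\sqrt{n_1}\,\psi_{\mathbf n-\mathbf e_1}-\sqrt{n_1+1}\,\psi_{\mathbf n+\mathbf e_1}$$
gives $\|U\|^2\le CL^{d+3}$. By the definition of $G$ and by (G3), $|\partial_1U|\ge1$ and $U(a_s,\theta_s)^2\le C(r_s+T^{-2})$.

**Step 2 (localization in phase).** Set
$$n=\Big\lfloor\min\Big\{\frac{\tau-1}2,\frac L{8\log L}\Big\}\Big\rfloor,\qquad m=2n+1,\qquad P(\theta)=\frac1m\sum_{|j|\le n}e^{ij\theta}.$$
These frequencies are distinct modulo $\tau$. By orthogonality over each period, $\sum_{t\le T}P(\theta_s-\theta_t)^2\le2T/m$ for every $s$.

Let $\varphi_t(a,\theta)=P(\theta-\theta_t)U(a,\theta)$. Among frequencies of size at most $2L$, (2) shows that a shift by one multiplies the squared norm by at most $CL$. Hence
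$$\|\varphi_t\|^2\le(CL)^n\|U\|^2\le T^{1/4}.$$
Apply (11) to $\varphi_t$ and sum over $t$:
$$\sum_{t\le T}v_t^{-1}\le CT\big(T^{1/4}+R_T/m\big).$$

**Step 3 (cumulative regret).** At least $T/2$ rounds are not lucky, and on those rounds $v_t\le Cr_t$ by (G3). Cauchy–Schwarz over these rounds gives
$$T^2/4\le CR_T\cdot T\big(T^{1/4}+R_T/m\big).$$
Therefore $R_T\ge c\min\{T^{3/4},\sqrt{Tm}\}$. Since $m\asymp\min\{\tau,L/\log L\}$, part 2 follows. ∎
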